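# Sharp Convergence Rates for Lipschitz Learning on Geometric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz learning labels a point cloud by solving the infinity Laplace equation on a neighborhood graph. Its output converges to the absolutely minimizing Lipschitz extension of the labels, but the rate has remained open. The best published bound for a cloud of resolution $\delta$ is $\delta^{1/9}$. We determine the worst-case error on convex domains up to constant factors. At bandwidth $h$ it is of order $h+\delta/h$ or $h+\sqrt{\delta/h}$, depending on the shape of the kernel. The optimal exponents are therefore $1/2$ and $1/3$, and no kernel does better than $1/2$. For $n$ random points in dimension $d$, we improve the exponent of $1/n$ from $1/(9d)$ to $1/(2d-1)$.

## 1 Introduction

Semi-supervised learning uses the geometry of a large unlabeled data set to spread a small number of labels. The graph Laplacian is the classical tool, but its solutions degenerate when labels are scarce (Nadler et al., 2009; El Alaoui et al., 2016). Lipschitz learning avoids this by using the graph infinity Laplacian (Kyng et al., 2015). It has a continuum limit even for finitely many labels, yet the speed of convergence is not understood. Bungert et al. (2023) bound the error by $(\delta/h)^{1/4}+h^{1/5}$, which is at best $\delta^{1/9}$. Bungert et al. (2024, Remark 2.5) expect that this is not optimal, and ask how much is lost in passing from graph distances to solutions.

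We answer this question on convex domains, with arbitrary label sets and no assumption on the gradient of the limit. If one can move toward any target while wasting at most a fraction $\kappa$ of the length of each edge, then the error is $O(h+\sqrt\kappa)$, with an absolute constant. We then construct point clouds that attain the resulting bounds. Together these give the exact order of the error, jointly in $\delta$ and $h$, for every bounded kernel that is smooth on its support $(0,1]$ and for all power-law kernels considered by Bungert et al. (2023).

## 2 Background and Notation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a convex body of diameter at most $1$. The label set $\mathcal O\subset\Omega$ is closed and nonempty, and the label function $g:\Omega\to\mathbb R$ is $1$-Lipschitz. The data form a finite set $V\subset\Omega$, with labeled subset $T\subset V$. The *resolution* is $\max\{d_H(V,\Omega),d_H(T,\mathcal O)\}$, where $d_H$ is the Hausdorff distance.

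As in Bungert et al. (2023), a *kernel* is a nonincreasing function $\eta:(0,\infty)\to[0,\infty)$ that vanishes on $(1,\infty)$ and for which $\chi(t)=t\eta(t)$ attains a positive maximum at some $t_0\in(0,1]$. We normalize $\chi(t_0)=1$. Distinct vertices are neighbors, $x\sim y$, if $\eta(|x-y|/h)>0$. Their edge has length
$$\ell(x,y)=\frac{h}{\eta(|x-y|/h)}=\frac{|x-y|}{\chi(|x-y|/h)}\ \ge\ |x-y| .$$
Since $\eta$ is nonincreasing, $\chi(t)\ge t/t_0$ for $t\le t_0$. Equivalently, $|x-y|\le t_0h$ implies $\ell(x,y)\le t_0h$.

The ascending and descending slopes of $f:V\to\mathbb R$ are
$$S^{\pm}f(x)=\max_{y\sim x}\frac{\pm(f(y)-f(x))}{\ell(x,y)} .$$
Lipschitz learning returns the function $v$ satisfying
$$S^+v=S^-v\ \text{ on }V\setminus T,\qquad v=g\ \text{ on }T. \tag{1}$$
On a connected graph this solution exists and is unique (Kyng et al., 2015). Unless stated otherwise, positive constants $c,C$ depend only on $\eta$ and $d$.

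### 2.1 The Continuum Limit and the Worst-Case Error

Let $u$ be the unique absolutely minimizing Lipschitz extension of $g|_{\mathcal O}$ to $\Omega$ (Peres et al., 2009). It is $1$-Lipschitz and equals $g$ on $\mathcal O$. We use two further known properties.

* **Comparison with cones** (Champion and De Pascale, 2007; Bungert et al., 2023, Sec. 4). Let $W\subset\Omega\setminus\mathcal O$ be relatively open, $z\in\Omega\setminus W$ and $a\ge0$. Then each of $\pm u-a|\cdot-z|$ attains its maximum over $\overline W$ on the relative boundary of $W$.
* **Viscosity property** (Crandall et al., 2001). If $\psi$ is smooth and $u-\psi$ has a local maximum in $\operatorname{int}\Omega\setminus\mathcal O$, then $\Delta_\infty\psi:=\langle D^2\psi\,\nabla\psi,\nabla\psi\rangle\ge0$ there.

The *worst-case error* $\mathcal E(\delta,h)$ is the supremum of $\max_V|u-v|$ over all $(\Omega,\mathcal O,g,V,T)$ as above with resolution at most $\delta$.

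## 3 Related Work

Several papers establish the continuum limit without a rate. Le Gruyer (2007) treats unweighted networks. Calder (2019) treats smooth kernels when $\delta^2\ll h^3$, and observes that smoothness reduces the consistency error. Smart (2010) obtains rates on regular grids when $\delta\ll h^2$.

The closest work is that of Bungert et al. (2023). On convex domains their Theorem 2.2 gives $(\delta/h)^{1/4}+h^{1/5}$. If $|\nabla u|$ is bounded away from zero, it gives $(\delta/h)^{1/2}+h^{1/3}$, which is at best $\delta^{1/5}$. They also cover some nonconvex domains, which we do not. For uniform random points labeled near the boundary, Bungert et al. (2024) use first-passage percolation to obtain $n^{-1/(9d)}$, up to logarithms, at the connectivity scale.

Our proofs draw on several established techniques. Doubling the variables is standard for viscosity solutions (Crandall et al., 1992). The convexity of maxima over balls and the increasing slope estimate are classical (Crandall et al., 2001; Aronsson et al., 2004). Armstrong and Smart (2010) use such maxima to compare solutions at a fixed positive scale. Gottesman et al. (2021) restrict Lipschitz comparisons to pairs at least a fixed distance apart, and reach closer pairs through a third point. Modifying a solution where it is flat, and composing it with a convex function, go back to Jensen (1993) and Crandall et al. (2007). The new ingredients here are a penalty proportional to the larger of two slopes, and the lower-bound constructions.

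## 4 Motivating Example: Data on Concentric Circles

In polar coordinates $(r,\vartheta)$, consider
$$w_\alpha=\vartheta+\alpha r$$
on a disk away from the origin. The gradient of $w_\alpha$ is tilted outward from the circles $r=\text{const}$ by an angle of order $\alpha$. Following it leads to smaller slopes, and $\Delta_\infty w_\alpha=-\alpha r^{-3}$. The continuum solution with the same boundary values therefore differs from $w_\alpha$ by order $\alpha$.

Now place the data on concentric circles $\delta$ apart, with $h^2\ll\delta\ll h$. An edge that changes circles must tilt by at least about $\delta/h$. If $\alpha$ is a small multiple of $\delta/h$, the steepest edges stay on their circle. Along a circle, ascent and descent are symmetric, so $w_\alpha$ solves the graph equation *exactly*.

The error is thus of order at least $\delta/h$, although all functions involved are smooth and no gradient vanishes. A tilt of $\delta/h$ wastes only a fraction $(\delta/h)^2$ of the length of an edge, so a square root is lost in passing from lengths to solutions. Appendix C.2 proves these statements. The next two sections show that nothing more is lost.

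## 5 Constraints on the Geometry of the Graph

Our upper bound needs every vertex to have an efficient edge toward every distant target.

**Assumption 1.** For all $x\in V$ and $z\in\Omega$ with $|x-z|\ge2h$, some neighbor $y$ of $x$ satisfies
$$|x-z|-|y-z|\ge(1-\kappa)\,\ell(x,y).$$

The attainable $\kappa$ depends on how $\chi$ behaves near its maximum. We distinguish two types of kernel.

* A kernel is *flat* if some maximizer $t_0$ satisfies $\chi(t)\ge1-C(t_0-t)^2$ on $(0,t_0]$. For flat kernels, $t_0$ always denotes such a maximizer.
* A kernel is *clipped* if it is $C^2$ on some interval $[t_1,1]$, $t_1<1$, and $\chi(t)\le1-c(1-t)$ on $(0,1]$.

Every bounded kernel that is $C^2$ on $(0,1]$ is of one type. It is flat if $\chi'$ vanishes at some maximizer, and clipped otherwise. The kernel $1/t$ is flat. The kernels $t^{-p}$ with $0\le p<1$ are clipped, and these include unweighted graphs. The truncated Gaussian $e^{-t^2/(2b^2)}$ is flat for $b\le1$ and clipped for $b>1$.

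**Proposition 1.** *If $d_H(V,\Omega)\le\delta\le t_0h/4$, then Assumption 1 holds with $\kappa=C\delta/h$. For a flat kernel it holds with $\kappa=C(\delta/h)^2$.*

The proof is in Appendix A.

## 6 Comparing Extensions at a Coarse Scale

**Theorem 1.** *Suppose that $d_H(V,\Omega)\le t_0h/4$, that $d_H(T,\mathcal O)\le h$, and that Assumption 1 holds. Then*
$$\max_V|u-v|\le40\,\bigl(2h+32\sqrt\kappa\bigr).$$

Appendix B contains the proof. We compare $u(z)$ with $v(x)$ only when $|x-z|$ is of order $h+\sqrt\kappa$. To their difference we add a term proportional to the larger of the two slopes, suitably weighted.

If the points are relatively close, the steeper one moves away along its own steepest path. If they are relatively far apart, the flatter one moves toward the other. The weights are chosen so that every move strictly increases the total, which forces the maximum to lie near the labels. Both the gain and the cost of a move are proportional to the larger slope, so regions of small gradient cause no loss in the rate.

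## 7 The Exact Order of the Worst-Case Error

Theorem 1 and Proposition 1 give the upper bounds in our main result. The lower bounds are proved in Appendix C.

**Theorem 2.** *For every kernel and every $d\ge2$ there are $c,C>0$ such that, whenever $h\le c$ and $0<\delta\le ch$,*
$$c\Bigl(h+\frac\delta h\Bigr)\le\mathcal E(\delta,h)\le C\Bigl(h+\sqrt{\frac\delta h}\Bigr).$$
*In the same range, up to constant factors,*
$$\mathcal E(\delta,h)\asymp\begin{cases}h+\delta/h&\text{if }\eta\text{ is flat},\\[2pt] h+\sqrt{\delta/h}&\text{if }\eta\text{ is clipped}.\end{cases}$$

Intuitively, a clipped kernel prefers edges of the greatest allowed length, and a cloud can make these fall short by $\delta$. This wastes a fraction $\delta/h$ of the length, which is enough to hide a tilt of $\sqrt{\delta/h}$ in the example of Sec. 4.

The hard instances depend on $\delta$ and $h$. For both types of kernel they need only $O(\delta^{-d})$ points.

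## 8 Implications for Semi-Supervised Learning

### 8.1 Choosing the Kernel and Bandwidth

Optimizing over $h$ in Theorem 2 gives the following.

**Corollary 1.** *For small $\delta$, over the bandwidths in Theorem 2, the smallest worst-case error is $\Theta(\delta^{1/2})$ for flat kernels, at $h\asymp\delta^{1/2}$. It is $\Theta(\delta^{1/3})$ for clipped kernels, at $h\asymp\delta^{1/3}$. No kernel achieves $o(\delta^{1/2})$.*

All kernels have the same continuum limit, but edge weights change the exponent at which it is reached.

### 8.2 Extending the Bounds to Random Samples

A sample of size $n$ has resolution of order $(\log n/n)^{1/d}$. Verifying Assumption 1 directly can give better rates than inserting this value into Theorem 2 (proof in Appendix D).

**Theorem 3.** *Let $V$ consist of $n\ge2$ independent points from a density bounded below on $\Omega$. Set $m=d+1$ for a general kernel, $m=d$ for a flat kernel, and $m=d-1$ for $\eta(t)=1/t$. There is a constant $C$, depending also on $\Omega$ and the density, with the following property. If $C(\log n/n)^{1/d}\le h\le1$, then with probability at least $1-1/n$,*
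$$\max_V|u-v|\le C\Bigl(h+\Bigl(\frac{\log n}{nh^d}\Bigr)^{1/m}\Bigr)$$
*simultaneously for all $\mathcal O$, $g$ and $T\subset V$ with $d_H(T,\mathcal O)\le h$.*

The choice $h=(\log n/n)^{1/(d+m)}$ gives an error of order $h$. The three exponents are $1/(2d+1)$, $1/(2d)$ and $1/(2d-1)$. We do not claim that they are optimal for random data. The bound also does not decay at the connectivity scale, where the percolation result of Bungert et al. (2024) applies.

## 9 Conclusion

We have determined the worst-case error of Lipschitz learning on convex domains up to constants. Passing from edge efficiency to solutions costs exactly a square root, and small gradients cost nothing further. The best exponent is $1/2$ for flat kernels and $1/3$ for clipped kernels. Sharp rates for random samples and for nonconvex domains are not settled here.

---

# Appendix

## A Proof of Proposition 1

Let $D=|x-z|\ge2h$. Consider a neighbor $y$ of $x$ with $t=|x-y|\le h$, and let $\theta$ be the angle between $y-x$ and $z-x$. The law of cosines gives
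$$|y-z|^2=(D-t)^2+2Dt(1-\cos\theta).$$
Since $D\le2(D-t)$, it follows that $|y-z|\le D-t+t\theta^2$. Using $t=\chi(t/h)\ell(x,y)$ and $\chi\le1$, we get
$$|x-z|-|y-z|\ge\bigl(\chi(t/h)-\theta^2\bigr)\,\ell(x,y). \tag{2}$$

Take the point of $[x,z]$ at distance $t_0h-\delta$ from $x$, and let $y$ be a vertex within $\delta$ of it. Then $t\in[t_0h-2\delta,t_0h]$ and $\theta\le C\delta/h$. Moreover, $1-\chi(t/h)\le2\delta/(t_0h)$ for every kernel, and $1-\chi(t/h)\le C(\delta/h)^2$ for a flat one. Substituting in (2) proves both claims. ∎

## B Proof of Theorem 1

### B.1 Slopes on the graph

For $x\notin T$, write $S(x)\ge0$ for the common value in (1). If a steepest ascending or descending edge leads from $x$ to an unlabeled $y$, then $S(y)\ge S(x)$, by considering the reversed edge.

Hence, when $S(x)>0$, steepest ascent and steepest descent from $x$ both reach $T$ along edges of slope at least $S(x)$. Since $g$ is $1$-Lipschitz and $\ell(x,y)\ge|x-y|$, this gives $S\le1$. Thus $|v(x)-v(y)|\le\ell(x,y)$ on every edge.

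For any $x,y\in V$, divide $[x,y]$ into $\lceil2|x-y|/(t_0h)\rceil$ equal pieces, and replace the division points by nearest vertices. Consecutive vertices are within $t_0h$ of each other. So the graph is connected, and $|v(x)-v(y)|\le2|x-y|+h$. Comparing with the nearest point of $\mathcal O$, and with a labeled vertex within $h$ of that point, yields
$$|u(x)-v(x)|\le3\operatorname{dist}(x,\mathcal O)+4h. \tag{3}$$

We next remove zero slopes. Let $Z=\{x\notin T:S(x)=0\}$, and take $s_0\in(0,1)$ smaller than every positive value of $S$. With $d_G$ the shortest-path distance, set
$$\bar v=v+s_0\,d_G(\cdot,V\setminus Z),\qquad \sigma=\max(S,s_0)\ \text{ off }T,\qquad\sigma=1\ \text{ on }T.$$
The function $v$ is constant on every edge touching $Z$. On these edges $\bar v$ has slope at most $s_0$, and each vertex of $Z$ has a descending edge of slope $s_0$. All other edges are unchanged. Therefore
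$$S^+\bar v\le\sigma\le S^-\bar v\quad\text{on }V\setminus T. \tag{4}$$
In particular, $\sigma$ does not decrease along a steepest descent of $\bar v$.

### B.2 Slopes in the continuum

Let $M(z,r)=\max\{u(y):y\in\Omega,\ |y-z|\le r\}$. This is continuous in $z$, because $\Omega$ is convex and $u$ is Lipschitz. Comparison with cones on annuli centered at $z$ shows that $M(z,\cdot)$ lies below its chords. It is therefore convex on $[0,\operatorname{dist}(z,\mathcal O))$. Define
$$s(z)=\lim_{r\downarrow0}\frac{M(z,r)-u(z)}r\in[0,1]\quad(z\notin\mathcal O),\qquad s=1\ \text{ on }\mathcal O.$$
Off $\mathcal O$, this is locally a decreasing limit of continuous functions. Hence $s$ is upper semicontinuous on $\Omega$.

**Lemma 1.** *Let $z\in\Omega\setminus\mathcal O$.*

1. *As $y\to z$ in $\Omega$, we have $u(y)\ge u(z)-(s(z)+o(1))|y-z|$.*
2. *If $0<\rho<\operatorname{dist}(z,\mathcal O)$, there is $z'\in\Omega$ with $|z'-z|\le\rho$, $u(z')\ge u(z)+s(z)\rho$ and $s(z')\ge s(z)$.*

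*Proof.* For small fixed $r$ and $y$ close to $z$, convexity gives
$$\frac{u(z)-u(y)}{|z-y|}\le\frac{M(y,r)-u(y)}{r}.$$
Letting $y\to z$ and then $r\to0$ proves part 1.

Part 2 is trivial if $s(z)=0$. Otherwise $M(z,\cdot)$ increases at rate at least $s(z)$, so $M(z,\rho)$ is attained at a point $z'$ with $|z'-z|=\rho$. At the point of $[z,z']$ at distance $t$ from $z'$, the value of $u$ is at most $M(z,\rho-t)\le u(z')-s(z)t$. Part 1 at $z'$ now gives $s(z')\ge s(z)$. ∎

### B.3 The penalty

Put $\rho=2h+32\sqrt\kappa$. If $\rho>1/8$, the theorem follows from (3), so assume $\rho\le1/8$. Translate so that $0\in\Omega$, which gives $|p|\le1$ on $\Omega$. Set $\varepsilon=\rho^2/2$ and
$$R(p)=\sqrt{64\rho^2+\varepsilon|p|^2},\qquad P(p,q)=R(p)-\Bigl(1-\frac\varepsilon8\Bigr)|p-q|-\frac\varepsilon2\Bigl\langle p,\frac{p-q}{|p-q|}\Bigr\rangle .$$

**Lemma 2.** *Let $p,q,p',q'\in\Omega$, with $a=|p-q|\in[\rho,4\rho]$.*

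1. *We have $3\rho\le P(p,q)\le8\rho$.*
2. *If $a\le2\rho$ and $|p-q'|\ge3\rho$, then $P(p,q')+|q-q'|>P(p,q)$.*
3. *If $a\ge2\rho$, $|p'-p|\le\ell\le\rho$ with $\ell>0$, and $|p'-q|\le a-(1-\kappa)\ell$, then*
$$\frac{P(p',q)-P(p,q)}{\ell}\ge\frac{P(p,q)}{P(q,p)}+\frac\varepsilon{32}.$$

*Proof.* Write $\nu=(p-q)/a$, $\mu=\frac12\langle p+q,\nu\rangle\in[-1,1]$ and $\bar R=\frac12(R(p)+R(q))$.

*Part 1.* We have $8\rho\le\bar R\le8\rho+\rho/32$ and $R(p)-R(q)=\varepsilon a\mu/\bar R$. So $R(p)$ and $R(q)$ are within $\varepsilon/4$ of $\bar R$. Consequently, both $P(p,q)$ and $P(q,p)$ are within $\varepsilon$ of $\bar R-a$. The claim follows.

*Part 2.* Let $a'=|p-q'|$, $\nu'=(p-q')/a'$ and $t=|\nu-\nu'|$. Then $|q-q'|^2=(a'-a)^2+aa't^2$ and $|q-q'|+(a'-a)\le2a'$. Hence $|q-q'|-(a'-a)\ge\rho t^2/2$. Since $a'-a\ge\rho$,
$$P(p,q')+|q-q'|-P(p,q)\ge\frac{\rho t^2}2-\frac{\varepsilon t}2+\frac{\varepsilon\rho}8\ge\frac{\varepsilon\rho}8-\frac{\varepsilon^2}{8\rho}>0 .$$

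*Part 3.* The formula for $R(p)-R(q)$ gives $P(p,q)-P(q,p)=-\varepsilon\mu(\bar R-a)/\bar R$. By the estimates in part 1,
$$\frac{P(p,q)}{P(q,p)}\le1-\frac{\varepsilon\mu}{\bar R}+\frac{\varepsilon}{8\rho}\cdot\frac{\varepsilon}{3\rho}=1-\frac{\varepsilon\mu}{\bar R}+\frac\varepsilon{48}.$$
Now $\mu=\langle p,\nu\rangle-a/2$, $a/(2\bar R)\le1/4$ and $|1/\bar R-1/R(p)|\le1/512$. Therefore
$$\frac{P(p,q)}{P(q,p)}\le1-\frac{\varepsilon\langle p,\nu\rangle}{R(p)}+\frac{9\varepsilon}{32}. \tag{5}$$

For the left-hand side of the claim, write $p'-p=-\ell\nu+e$. From $|p'-q|\ge a+\langle p'-p,\nu\rangle$ we get $\langle p'-p,\nu\rangle\le-(1-\kappa)\ell$. It follows that $|e|\le\sqrt{2\kappa}\,\ell$. Since $p'-q=(a-\ell)\nu+e$ and $a-\ell\ge\rho$, the unit vector along $p'-q$ is within $2|e|/\rho$ of $\nu$. Convexity of $R$ gives
$$R(p')-R(p)\ge-\frac{\varepsilon\ell\langle p,\nu\rangle}{R(p)}-\frac{\varepsilon|e|}{8\rho}.$$
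Insert these bounds into the equivalent formula
$$P(p,q)=R(p)-\Bigl(1+\frac{3\varepsilon}8\Bigr)a-\frac\varepsilon2\langle q,\nu\rangle .$$
The result is
$$\frac{P(p',q)-P(p,q)}\ell\ge\Bigl(1+\frac{3\varepsilon}8\Bigr)(1-\kappa)-\frac{\varepsilon\langle p,\nu\rangle}{R(p)}-\frac{9\varepsilon\sqrt{2\kappa}}{8\rho}\ge1-\frac{\varepsilon\langle p,\nu\rangle}{R(p)}+\frac{10\varepsilon}{32}.$$
The last step uses $\sqrt\kappa\le\rho/32$, and hence $\kappa\le\varepsilon/512$. Comparing with (5) completes the proof. ∎

### B.4 The comparison

If every vertex is within $\rho$ of $\mathcal O$, then (3) proves the theorem. Otherwise the set of pairs $(x,z)\in V\times\Omega$ with $\rho\le|x-z|\le4\rho$ is nonempty and compact. On this set define
$$\Phi(x,z)=u(z)-\bar v(x)+\max\bigl\{s(z)P(x,z),\ \sigma(x)P(z,x)\bigr\}.$$
This function is upper semicontinuous, so it has a maximizer $(x,z)$.

We claim that $\operatorname{dist}(x,\mathcal O)\le8\rho$. Suppose not. Say that $z$ *leads* if the first term attains the inner maximum, and that $x$ leads otherwise. The leading point has positive slope, because $\sigma>0$. In each of four cases we find an admissible pair with a larger value of $\Phi$.

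*Case 1: $|x-z|\le2\rho$ and $z$ leads.* Apply Lemma 1(2) repeatedly from $z$, stopping at the first point $z'$ with $|x-z'|\ge3\rho$. All earlier points are more than $\rho$ from $\mathcal O$. The process stops because $u$ is bounded and gains at least $s(z)\rho$ per step. We obtain
$$|x-z'|\le4\rho,\qquad s(z')\ge s(z),\qquad u(z')\ge u(z)+s(z)|z-z'|.$$
Lemma 2(2) gives $\Phi(x,z')>\Phi(x,z)$.

*Case 2: $|x-z|\le2\rho$ and $x$ leads.* Follow a steepest descent of $\bar v$ from $x$ to the first vertex $x'$ with $|x'-z|\ge3\rho$. All earlier vertices are within $5\rho$ of $x$, and are thus unlabeled. By (4), the descent is strict and
$$|x'-z|\le4\rho,\qquad\sigma(x')\ge\sigma(x),\qquad\bar v(x')\le\bar v(x)-\sigma(x)|x-x'|.$$
Lemma 2(2) gives $\Phi(x',z)>\Phi(x,z)$.

*Case 3: $|x-z|>2\rho$ and $z$ leads.* Let $x'$ be the neighbor supplied by Assumption 1. Its edge has length $\ell\le h/(1-\kappa)\le\rho$. By (4), and because $z$ leads,
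$$\bar v(x')-\bar v(x)\le\sigma(x)\ell\le s(z)\,\ell\,\frac{P(x,z)}{P(z,x)}.$$
Lemma 2(3) gives $\Phi(x',z)-\Phi(x,z)\ge s(z)\ell\varepsilon/32>0$.

*Case 4: $|x-z|>2\rho$ and $x$ leads.* Move $z$ a small distance $\ell$ toward $x$, obtaining $z'\in\Omega$. By Lemmas 1(1) and 2(3),
$$\frac{\Phi(x,z')-\Phi(x,z)}\ell\ge-s(z)-o(1)+\sigma(x)\Bigl(\frac{P(z,x)}{P(x,z)}+\frac\varepsilon{32}\Bigr)\ge\frac{\sigma(x)\varepsilon}{32}-o(1).$$
This is positive for small $\ell$.

The claim is proved. By (3), Lemma 2(1) and $\bar v\ge v$,
$$\max\Phi\le4\rho+(24\rho+4h)+8\rho\le38\rho.$$
For a vertex $y$ with $\operatorname{dist}(y,\mathcal O)\ge\rho$, choose $z\in\Omega$ at distance $\rho$ from $y$. Then $u(y)-\bar v(y)\le\rho+\Phi(y,z)\le39\rho$. The remaining vertices are covered by (3). Letting $s_0\to0$ gives $u-v\le39\rho$ on $V$. The same argument applies to $-u$ and $-v$. ∎

## C Proof of Theorem 2

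Only the lower bounds remain. Throughout, $\Omega$ is the closed ball of radius $1/2$ about $o=\frac32e_1$, and $h$ and $\delta/h$ are sufficiently small.

### C.1 The term $h$

Let $a=t_0h/4$, $\mathcal O=\Omega\setminus B(o,a)$ and $g=|\cdot-o|$. Then $u=a$ on $B(o,a)$. Take any cloud of resolution at most $\delta$ that contains $o$ and $o+4ae_1$, with $T=V\cap\mathcal O$.

If $v(o)\ge2a$, the error is at least $a$. Otherwise the edge to $o+4ae_1$, which has length $4a$, shows that $S(o)\ge1/2$. Steepest descent from $o$ then travels a length of at least $a$, at slope at least $1/2$, to a label of at least $a$. So $v(o)\ge3a/2$. In both cases,
$$\mathcal E(\delta,h)\ge t_0h/8. \tag{6}$$

### C.2 The term $\delta/h$

From now on, $U=B(o,1/4)$, $\mathcal O=\Omega\setminus U$ and $T=V\setminus U$. We use cylindrical coordinates $(r,\vartheta,\zeta)$ with $\zeta\in\mathbb R^{d-2}$, so that $1\le r\le2$ on $\Omega$. Our label functions will be $2$-Lipschitz, which affects only constants.

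Each cloud is the part inside $\Omega$ of a grid with $r\in\tau\mathbb Z$ and $\zeta\in\tau\mathbb Z^{d-2}$. On each circle the angles are equally spaced, at most $\tau$ apart. Taking $\tau$ to be a small dimensional multiple of $\delta$ makes the resolution at most $\delta$. We write $k=\tau/h$.

**Lemma 3.** *If $0<\alpha\le1$ and $|g-(\vartheta+\alpha r)|\le\beta$ on $\Omega$, then $u(o)\le g(o)-c\alpha+2\beta$.*

*Proof.* For $w_\alpha=\vartheta+\alpha r$ we have $|\nabla w_\alpha|^2=r^{-2}+\alpha^2$. Hence
$$\Delta_\infty w_\alpha=\tfrac12\langle\nabla|\nabla w_\alpha|^2,\nabla w_\alpha\rangle=-\alpha r^{-3}.$$
For a small constant $c_1$, the function $\psi=w_\alpha+c_1\alpha|\cdot-o|^2$ satisfies $\Delta_\infty\psi\le-\alpha/8+Cc_1\alpha<0$ on $U$. By the viscosity property, $u-\psi$ attains its maximum over $\overline U$ on $\partial U$. There it is at most $\beta-c_1\alpha/16$. Evaluating at $o$ proves the claim. ∎

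**Lemma 4.** *Let $w=\vartheta+F(r)$, with $F$ being $L$-Lipschitz. Let $x\in U$ have radius $r$, and let $y$ have radius $r'$, with $0<t=|x-y|\le h$. Put $\omega=|r-r'|/t$. Then*
$$\frac{|w(x)-w(y)|}{t}\le\frac1r+2h^2+4L^2-\frac{\omega^2}{16}.$$

*Proof.* First let $d=2$. Set $A=|\vartheta(x)-\vartheta(y)|$, $a=\arcsin(t/r)$ and $r_*=\sqrt{r^2-t^2}$. The law of cosines gives
$$\cos A-\cos a=\frac{(r'-r_*)^2}{2rr'}.$$
Thus $A\le a$, and the left side is at most $(a-A)\sin a$. It follows that $A\le a-(r'-r_*)^2/(4t)$.

Since $|r-r_*|\le t^2$, we have $(r'-r_*)^2\ge\frac12(r-r')^2-t^4$. Also $a\le t/r+t^3$. Hence
$$A\le\frac tr+2t^3-\frac{(r-r')^2}{8t}.$$
The right side increases with $t$, so projection onto the first two coordinates extends this inequality to every $d$. Finally, add $L|r-r'|$, divide by $t$, and use $L\omega\le4L^2+\omega^2/16$. ∎

By (6), we may assume $h\le k/16$. Let $\alpha=k/16$ and $g=w=\vartheta+\alpha r$. Take the angles in $\tau'\mathbb Z$, where $\tau'\le\tau$ is small enough that
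$$\chi\ge1-k^2/64\quad\text{on }[t_0-2\tau'/h,\ t_0].$$
For a flat kernel, $\tau'=c\tau$ suffices.

Fix an unlabeled vertex $x$ of radius $r$. On its own circle it has neighbors in both directions at a distance in $[t_0h-2\tau',t_0h]$. A chord of length $t$ subtends an angle of at least $t/r$, so these edges have slope at least $1/r-k^2/64$.

An edge that changes radius has $\omega\ge k$. By Lemma 4, its slope is at most $1/r-k^2/32$. Thus both $S^+w(x)$ and $S^-w(x)$ are attained among neighbors of radius $r$.

The reflection $\vartheta\mapsto2\vartheta(x)-\vartheta$ permutes these neighbors, preserves edge lengths and reverses increments of $w$. So $w$ solves (1), and $v=w$. At the vertex nearest $o$, Lemma 3 gives $v-u\ge c\alpha-4\delta$. This is at least $c'\delta/h$ for small $h$. ∎

### C.3 The term $\sqrt{\delta/h}$ for clipped kernels

Here our function solves the equation only approximately, so we need a comparison on the graph.

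**Lemma 5.** *Let $0<\xi\le36^{-2}$, and let $v$ solve (1) with a $1$-Lipschitz label function $w:\Omega\to[0,1]$. Suppose that from every $x\notin T$ there is a path to $T$ along which $w$ increases at a constant slope $s_x\ge1/8$, and that $S^-w(x)\le(1+\xi)s_x$. Then $w\le v+22\sqrt\xi$ on $V$.*

*Proof.* Put $\lambda=18\sqrt\xi\le1/2$ and $D=w+\lambda w^2-v$. Let $\sigma=\max(S,1/8)$ off $T$ and $\sigma=1$ on $T$. Let $x$ maximize $D+\sqrt\xi\log\sigma$. It suffices to prove $D(x)\le19\sqrt\xi$, since then $w-v\le D\le(19+\log8)\sqrt\xi$ everywhere. On $T$ we have $D\le\lambda$, so assume $x\notin T$.

Set $a=1+2\lambda w(x)\in[1,2]$. Along a steepest descending edge of $v$ from $x$, the function $\sigma$ does not decrease, so $D$ does not increase. Convexity of $t+\lambda t^2$ then gives $S(x)\le aS^-w(x)$. Hence $\sigma(x)\le a(1+\xi)s_x$.

Let $x=x_0,x_1,\dots$ be the given path, stopped on reaching $T$, and let $b_i=w(x_i)-w(x)$. Suppose that $\sigma(x_j)\le(1+\xi)\sigma(x)$ for all $j<i$. Then $v(x_i)-v(x)\le a(1+3\xi)b_i$, and therefore
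$$D(x)-D(x_i)\le6\xi b_i-\lambda b_i^2\le\frac{9\xi^2}{\lambda}=\frac{\xi^{3/2}}2 .$$
Maximality of $x$ implies $\sigma(x_i)\le e^{\xi/2}\sigma(x)\le(1+\xi)\sigma(x)$, so the induction continues. At the end of the path we obtain $D(x)\le\lambda+\xi^{3/2}/2\le19\sqrt\xi$. ∎

**The construction.** For a clipped kernel, $t_0=1$, $\eta(1)=1$, and the left derivative satisfies $\gamma:=-\eta'(1)\in[0,1)$. Set $\alpha=\sqrt k/60$. By (6), we may assume $h\le c_2\alpha$, where $c_2\le1$ is a small constant fixed at the end.

Call a radius in $[1,2]$ *critical* if $h/r\in\tau\mathbb Z$. Consecutive critical radii are between $k$ and $4k$ apart. Let $f$ equal $\alpha r_j$ within distance $k/4$ of each critical radius $r_j$. Extend it linearly between these intervals, and as a constant beyond the extreme ones. Then
$$0\le f'\le2\alpha,\qquad|f(r)-\alpha r|\le4\alpha k.$$
On each circle take the angles with $\vartheta+f(r)\in\tau\mathbb Z$, and set
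$$g=w=\vartheta+(1-\gamma)f(r).$$
We verify the path condition of Lemma 5 with $\xi=C(k^2+h^2)$.

**Locating the steepest edge.** Fix an unlabeled $x$ of radius $r$. Let $y$ attain $S^-w(x)$, and define $r',t,\omega$ as in Lemma 4. On its own circle, $x$ has a descending edge of Euclidean length in $[h-2\tau,h]$. Together with Lemma 4 and $2h^2+16\alpha^2\le k/200$, this gives
$$\frac{1-2k}{r}\le S^-w(x)\le\chi(t/h)\Bigl(\frac1r+\frac k{200}-\frac{\omega^2}{16}\Bigr). \tag{7}$$
It follows that $\omega\le7\sqrt k$ and $\chi(t/h)\ge1-4k$. Since the kernel is clipped,
$$t\ge(1-Ck)h,\qquad|r-r'|\le7h\sqrt k\le k/8. \tag{8}$$

**Near a critical radius.** Suppose $r$ is within $k/8$ of a critical radius. By (8), $f(r')=f(r)$, so $\vartheta(x)-\vartheta(y)\in\tau\mathbb Z$. Reflecting the angle of $y$ about that of $x$ therefore gives a vertex. The edge from $x$ to this vertex ascends at slope exactly $S^-w(x)$. Repeatedly reflecting the previous vertex about the current one continues the path at the same slope until it leaves $U$.

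**Away from critical radii.** Otherwise $h/r$ is at distance at least $\tau/32$ from $\tau\mathbb Z$. Set
$$\phi=f(r)-f(r'),\qquad J=\vartheta(x)-\vartheta(y)+\phi\in\tau\mathbb Z.$$
Lemma 4, applied to $\vartheta+f(r)$, gives $J\le h/r+\tau/200$. Hence $J\le h/r$.

By (8), $|\phi|\le kh$. Since $w(x)-w(y)=J-\gamma\phi$, equations (7) and (8) also give $J\ge(1-Ck)h/r$. In particular, $b:=\phi/J=O(k)$.

Advancing by the angle $J$ on the circle of $x$ reaches a vertex at distance $t_1=2r\sin(J/2)\le h$. Repeating this step gives a path to $T$ with constant slope
$$s_x=J\,\eta(t_1/h)/h .$$

The angle between $x$ and $y$ is $J(1-b)$, so $t\ge t_2:=r\sin(J(1-b))$. Both $t_1$ and $t_2$ lie in $[(1-Ck)h,h]$, and
$$\log(t_2/t_1)=-b+O(k^2+h^2).$$
On $[1-Ck,1]$, the derivative of $\log\eta$ with respect to $\log t$ is $-\gamma+O(k)$. Therefore
$$\eta(t/h)\le\eta(t_2/h)=\eta(t_1/h)\bigl(1+\gamma b+O(k^2+h^2)\bigr).$$
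The first-order terms in $b$ now cancel:
$$S^-w(x)=\frac{J(1-\gamma b)\,\eta(t/h)}h\le s_x\bigl(1+C(k^2+h^2)\bigr).$$

**The error.** In both cases $s_x\ge1/4$ by (7). Apply Lemma 5 to $w/2$, shifted to take values in $[0,1]$. This gives $v\ge w-C(k+h)$. Lemma 3, with $(1-\gamma)\alpha$ in place of $\alpha$, gives
$$u(o)\le w(o)-c\alpha+8\alpha k .$$
At the vertex nearest $o$, we conclude that $v-u\ge c\alpha-C(k+h)$. For small $c_2$ and $k$, this is at least $c\alpha/2\ge c'\sqrt{\delta/h}$. Together with (6), this completes the proof of Theorem 2. ∎

## D Proof of Theorem 3

Constants here may also depend on $\Omega$ and the density. Let
$$\omega=C_1\Bigl(\frac{\log n}{nh^d}\Bigr)^{1/m},$$
where $C_1$ is large. By enlarging the constant in the lower bound on $h$, we may assume $\omega\le1/4$. The set
$$I=\{t\in[t_0/2,t_0]:\chi(t)\ge1-\omega^2\}$$
has measure at least $c\omega^2$ for every kernel, at least $c\omega$ for a flat kernel, and at least $c$ for $\eta=1/t$. In each case $|I|\ge c\,\omega^{m-d+1}$.

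Fix a ball inside $\Omega$. Shrink it by the factor $\omega h/2$ toward each point of an $(\omega h/2)$-net of $\Omega$. This gives a deterministic family of at most $n^{C}$ balls in $\Omega$, each of radius $c\omega h$. For every $p\in\Omega$, the closed ball of radius $\omega h$ about $p$ contains one of them.

Condition on a sample point $x$. Let $B$ be a member of the family that lies in the shell $h\le|\cdot-x|\le3h$. Consider the points on segments from $x$ to $B$ whose distance from $x$ belongs to $hI$. They lie in $\Omega$ by convexity, and their volume is at least
$$c\,\omega^{d-1}h^d|I|\ge c'\omega^mh^d=c'C_1^m\frac{\log n}n .$$
For large $C_1$, a union bound over $x$ and $B$ shows that all these sets contain sample points, with probability at least $1-1/(2n)$. The same covering argument, with balls of radius $ch$, gives $d_H(V,\Omega)\le t_0h/4$ with probability at least $1-1/(2n)$.

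Suppose both events hold, and take $x\in V$ and $z\in\Omega$ with $|x-z|\ge2h$. Let $p$ be the point of $[x,z]$ at distance $2h$ from $x$, and choose $B$ within $\omega h$ of $p$. The corresponding sample point $y$ satisfies $\chi(|x-y|/h)\ge1-\omega^2$, and the angle between $y-x$ and $z-x$ is at most $\omega$. By (2), Assumption 1 holds with $\kappa=2\omega^2$. Neither event depends on the labels, so Theorem 1 gives the stated bound for all $\mathcal O$, $g$ and $T$ at once. ∎
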